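# Trading External Regret for Internal and Swap Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a guarantee on external regret limits the internal and swap regret of the same learner. Consider $N$ actions, $T\ge N^2$ rounds and a budget $B\in[\sqrt{T\log N},\,T]$ for external regret, and let

$$\rho_k=\sqrt{kT\log(ek)}+\min\Big\{\sqrt{kT\log N},\ \frac{kT\log N}{B}\Big\}.$$

We prove the following.

- One efficient algorithm has external regret $O(B)$ and, for all $k$ at once, regret $O(\rho_k)$ against every swap function that moves $k$ actions.
- No learner with these guarantees improves the order of $\rho_k$ at any single $k$. The best internal regret compatible with external regret $O(B)$ is $\Theta(\sqrt T+T\log N/B)$, so no learner is minimax optimal for both.
- The comparator-adaptive bound $O(\sqrt{c_\phi T\log N})$ of Hait, Li, Luo and Zhang (2025) cannot be improved at any value of the complexity $c_\phi$ while it is kept at the others. The previous lower bound had $\log c_\phi$ in place of $\log N$.

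## 1 Introduction

A system that repeatedly chooses among $N$ actions can be judged in several ways. Take a router that sends each query to one of $N$ models. Its owner may ask whether a single model would have served all the queries better. An auditor may ask whether the queries sent to one model should have gone to another, or whether $k$ such redirections would have helped. These questions define external, internal and swap regret. Since the learner seldom knows which will be asked, one wants an algorithm that answers all of them well.

Lu, Sun and Zhang (2025) made this goal precise by assigning a complexity $c_\phi$ to each swap function $\phi$. Hait, Li, Luo and Zhang (2025) achieved regret $O(\sqrt{c_\phi T\log N})$ against every $\phi$, and gave a lower bound of order $\sqrt{c_\phi T\log c_\phi}$. External regret forces the learner to pay $\log N$ once. The gap between the two bounds leaves open whether it must pay $\log N$ again for every redirected action. We show that it must if it insists on optimal external regret, and we find how much it saves by accepting more.

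Subsection 1.1 fixes the model. Subsections 1.2 and 1.3 state the upper and lower bounds, and Subsections 1.4 and 1.5 cover applications and earlier work. Section 2 explains both arguments and proves the key potential lemma. The other proofs are in the appendix.

### 1.1 Problem formulation

There are $N\ge2$ actions and a known horizon $T$. In round $t$ the learner chooses a distribution $p_t$ on $[N]$ and then sees a loss vector $\ell_t\in[0,1]^N$. Define

$$R_{ij}=\sum_{t=1}^T p_t(i)\big(\ell_t(i)-\ell_t(j)\big),\qquad R_i=\max_jR_{ij}\ge0,\qquad P_i=\sum_{t=1}^Tp_t(i).$$

The regret against $\phi:[N]\to[N]$ is $\mathrm{Reg}(\phi)=\sum_iR_{i\phi(i)}$.

*External regret:* $\mathsf{Ext}=\max_j\sum_iR_{ij}$.

*$k$-swap regret:* $\mathsf{Swap}_k$ is the sum of the $k$ largest $R_i$, which is the largest regret against a function that moves at most $k$ actions. Internal regret is $\mathsf{Swap}_1$ and swap regret is $\mathsf{Swap}_N$.

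*Comparator-adaptive regret:* Let $k(\phi)=|\{i:\phi(i)\ne i\}|$ and $u(\phi)=\min_j|\{i:\phi(i)\neq j\}|$. The complexity of $\phi$ is $c_\phi=\min\{k(\phi),u(\phi)+1\}$.

A learner, possibly randomized, *meets budget $B$* if $\mathbb E\,\mathsf{Ext}\le B$ on every fixed loss sequence. We write $S_k$ for the supremum of $\mathbb E\,\mathsf{Swap}_k$ over fixed loss sequences. The rate $\rho_k$ is as in the abstract, with $\rho_0=0$. Logarithms are natural and implied constants are universal.

### 1.2 Algorithmic results

The upper bound controls each action separately, in terms of how much it was played.

**Theorem 1.1.** *Let $\sqrt{T\log N}\le B\le T$. On every loss sequence, the deterministic Algorithm 1 satisfies, for every $i$,*

$$R_i\le130\Big(\sqrt{P_i\log\frac{eT}{P_i}}+\min\Big\{\sqrt{P_i\log N},\ \frac{T\log N}{B}\Big\}\Big),\tag{1}$$

*and, for every $\phi$,*

$$\mathrm{Reg}(\phi)\le\min\big\{130\rho_{k(\phi)},\ 45B+131\rho_{u(\phi)}\big\}.$$

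*In particular, $\mathsf{Ext}\le45B$ and $\mathsf{Swap}_k\le130\rho_k$ for all $k$.*

The smallest budget recovers the bound $O(\sqrt{c_\phi T\log N})$. The largest removes $N$ from (1).

**Corollary 1.2.** *For all $N$ and $T$, some deterministic learner guarantees $R_i=O(\sqrt{P_i\log(eT/P_i)})$ for every action it plays.*

The rates are unchanged if the learner must commit to one action per round.

**Theorem 1.3.** *Let $T\ge N^2$ and $\sqrt{T\log N}\le B\le T$. Some randomized learner that plays only point masses has $\mathbb E\,\mathsf{Ext}=O(B)$ and $\mathbb E\,\mathsf{Swap}_k=O(\rho_k)$ for all $k$, even when the losses depend on its earlier actions.*

### 1.3 Properties of optimal learners

The lower bound is an inequality among a learner's guarantees at dyadic scales. Put

$$\Lambda_k=\Big(\sum_{h\ge0:\ 2^h\le k}S_{2^h}^{1/3}\Big)^3 .$$

**Theorem 1.4.** *Let $T\ge N^2$ and $B\ge\sqrt{T\log N}$. Every learner that meets budget $B$ has $\Lambda_k=\Omega(\rho_k)$ for all $k\in[N]$.*

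When $S_r$ grows like a power of $r$, the last few terms dominate the sum. This gives four forms of optimality.

**Corollary 1.5.** *Let $T\ge N^2$, $B\ge\sqrt{T\log N}$, $k\in[N]$ and $A\ge1$.*

*(a) If $45\sqrt{T\log N}\le B\le T$, the smallest $S_1$ among learners that meet budget $B$ is $\Theta(\sqrt T+T\log N/B)$.*

*(b) If a learner meets budget $B$ and has $S_r\le A\rho_r$ for all $r\le k$, then $S_k=\Omega(\rho_k/\log^3(2A))$.*

*(c) If a deterministic learner guarantees $\mathrm{Reg}(\phi)\le A\sqrt{c_\phi T\log N}$ for all $\phi$, then on some loss sequence some $\phi$ with $c_\phi\le k$ has*

$$\mathrm{Reg}(\phi)=\Omega\Big(\frac{\sqrt{kT\log N}}{A\log^3(2A)}\Big).$$

*(d) If a deterministic learner meets budget $B$ and guarantees $R_i\le K\sqrt{\max\{P_i,T/k\}}$ for all $i$, then $K=\Omega(\rho_k/\sqrt{kT})$. This is the value of $K$ that (1) provides.*

By (a), external regret $O(\sqrt{T\log N})$ forces internal regret $\Omega(\sqrt{T\log N})$. Conversely, internal regret $O(\sqrt T)$ forces external regret $\Omega(\sqrt T\log N)$. Part (c) answers the question in the introduction.

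These statements have two limits. Some condition on $T$ is necessary, since uniform play has internal regret at most $T/N$. Also, for $k>1$ the tight bounds concern learners that keep a guarantee at smaller scales. We do not determine the exact rate of a learner tuned to one $k>1$ alone.

### 1.4 Motivating applications

**Correlated equilibria.** Let each player of a game with payoffs in $[0,1]$ run the learner of Corollary 1.2, and let a mediator recommend actions from the time average of their joint play. A player who receives a recommendation of probability $\pi$ gains $O(\sqrt{\log(e/\pi)/(\pi T)})$ in conditional expectation by disobeying. This does not depend on the size of the game.

**Auditing.** For the router above, $R_i/P_i$ is the average improvement available on the queries sent to model $i$. Corollary 1.5(a) says how much worst-case overall performance must be given up to pass a stricter model-by-model audit.

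### 1.5 Related work

Playing a stationary distribution to control internal regret goes back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). We use it in the potential-based form of Cesa-Bianchi and Lugosi (2003). That paper and Stoltz and Lugosi (2005) obtain internal regret $O(\sqrt{T\log N})$, and Stoltz (2005) proves a lower bound of order $\sqrt T$. Blum and Mansour (2007) obtain swap regret $O(\sqrt{NT\log N})$. Subsequence-regret methods give per-action bounds of order $\sqrt{P_i\log(NT)}$; see Roth (2023). The closest papers are Lu et al. (2025) and Hait et al. (2025), discussed above. Even-Dar et al. (2008) study a different trade-off, between regret to the best action and regret to the average.

Ito (2020) proves a swap regret lower bound of order $\sqrt{NT\log N}$ for sampled actions, and Hait et al. derive their lower bound by padding that instance. For learners that play distributions, Dagan et al. (2024) and Peng and Rubinstein (2024) prove lower bounds that are tight up to polylogarithmic factors. We take from them the idea of placing actions on a tree whose leaves are visited in order. Our question is about a logarithm, so the construction must lose only constants. This requires unequal gaps and a removal rule.

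For Gaussian variables of bounded total variance, Paes Leme et al. (2025, Lemma 2.1) use dyadic scales to replace the logarithm of the dimension by the logarithm of an inverse variance. Dyadic scales serve the same purpose in the first term of (1). Mixing potentials over learning rates is standard (Koolen and van Erven, 2015). Our bonus $p^{-1/2}$ is related to the polynomial weighting rules of Abe and Long (1999) and Audibert and Bubeck (2009).

## 2 Overview of technical results and proofs

### 2.1 Regret minimization under an external budget

Exponential weights on pairs $(i,j)$ pays $\log N$ because each weight must climb from $N^{-2}$ to $1$. We let small weights climb faster. This increases the second-order error, and we absorb the increase by subtracting a bonus from the losses of rarely played actions. Stationarity cancels the first-order term for the modified losses just as it does for the true ones. The bonus is charged to external regret, so we cap it at $B/T$. The cap limits the speed of the climb and produces the term $T\log N/B$.

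Let $\gamma=T^{-1/2}$, $\beta=B/T\le1$ and $\mathcal G=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,1]$. For $\lambda\in\mathcal G$ define

$$b(p)=\min\{\beta,\gamma p^{-1/2}\},\qquad \eta_\lambda(w)=\lambda+\min\{\beta,\gamma w^{-1/3}\}.$$

Let $g_\lambda:\mathbb R\to(0,\infty)$ solve

$$g_\lambda'=\tfrac18\,g_\lambda\,\eta_\lambda(g_\lambda),\qquad g_\lambda(0)=N^{-2}.$$

The solution exists on all of $\mathbb R$, since the equation for $\log g_\lambda$ has a bounded Lipschitz right side. It is also explicit. While $g_\lambda\le(\gamma/\beta)^3$ it is exponential with rate $(\lambda+\beta)/8$, and afterwards $g_\lambda^{1/3}+\gamma/\lambda$ is exponential with rate $\lambda/24$. Set

$$f_\lambda(y)=\int_{-\infty}^yg_\lambda(x)\,dx,\qquad F(z)=\frac{e^{\beta z/8}}{\gamma N^2}.$$

**Algorithm 1: regret minimization with external budget $B$**

For $i,j\in[N]$, $\lambda\in\mathcal G$ and $u\in\{0,\dots,N-1\}$, initialize $Y^\lambda_{ij}=0$, $Z_{ju}=0$ and $\alpha^{ju}_i=1$. In each round:

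1. Set $q_{ij}=\sum_\lambda\frac{\gamma}{2\lambda}g_\lambda(Y^\lambda_{ij})+\sum_uF'(Z_{ju})\,\alpha^{ju}_i$.
2. Play the distribution $p$ with $\sum_ip_iq_{ij}=p_j\sum_iq_{ji}$ for all $j$.
3. Observe $\ell$ and set $r_{ij}=p_i(\ell_i-\ell_j)$.
4. Add $r_{ij}-p_i(\lambda+b(p_i))$ to $Y^\lambda_{ij}$, and add $\sum_i\alpha_i^{ju}r_{ij}-2\beta$ to $Z_{ju}$.
5. Add $\sqrt{u/T}\,r_{ij}$ to $\alpha^{ju}_i$ and clip the result to $[0,1]$.

The rates $q_{ij}$ are positive, so $p$ exists and has positive entries. A round takes $O(N^3+N^2\log T)$ arithmetic operations and evaluations of elementary functions. The analysis uses the potential

$$\Phi=\sum_{\lambda\in\mathcal G}\frac{\gamma}{2\lambda}\sum_{i,j}f_\lambda(Y^\lambda_{ij})+\sum_{j,u}F(Z_{ju}).$$

**Lemma 2.1.** *Each round increases $\Phi$ by at most $\gamma$, and $\Phi\le10/\gamma$ after round $T$.*

*Proof.* We first claim that for all $w,p>0$,

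$$w\,\eta_\lambda(w)\le w\big(\lambda+b(p)\big)+\gamma p.\tag{2}$$

If $w\ge p^{3/2}$, then $\min\{\beta,\gamma w^{-1/3}\}\le b(p)$. Otherwise $\gamma w^{2/3}\le\gamma p$. Either case gives (2).

Fix a round and put $\tilde\ell_i=\ell_i-b(p_i)$. Consider one variable $y=Y^\lambda_{ij}$, with increment $x$ and weight $w=g_\lambda(y)$. We have $x\le1$ and $|x|\le3p_i$, so $x^2\le10p_i$.

The function $w\eta_\lambda(w)$ is increasing, hence so is $g'_\lambda$. Also, $\eta_\lambda$ is nonincreasing and at most $2$. Thus for all $\xi\le y+1$,

$$f_\lambda''(\xi)\le g'_\lambda(y+1)\le\tfrac18e^{1/4}\,w\,\eta_\lambda(w).$$

Since $\frac58e^{1/4}<1$, Taylor's theorem and (2) give

$$f_\lambda(y+x)-f_\lambda(y)\le wx+p_i\,w\,\eta_\lambda(w)\le w\,p_i(\tilde\ell_i-\tilde\ell_j)+\gamma p_ip_j.\tag{3}$$

Now consider $z=Z_{ju}$, whose increment $x$ lies in $[-3,1]$. Since $\frac9{16}e^{1/8}<1$ and $0\le b\le\beta$, Taylor's theorem gives

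$$F(z+x)-F(z)\le F'(z)(x+\beta)\le F'(z)\sum_i\alpha^{ju}_ip_i(\tilde\ell_i-\tilde\ell_j).\tag{4}$$

Sum (3) and (4) with their coefficients in $\Phi$, and use $\sum_\lambda\gamma/(2\lambda)\le1$. The increase of $\Phi$ is at most

$$\sum_{i,j}p_iq_{ij}(\tilde\ell_i-\tilde\ell_j)+\gamma\sum_{i,j}p_ip_j=\gamma,$$

because the first sum vanishes by step 2.

Finally, $g_\lambda(y)\le N^{-2}e^{\lambda y/8}$ for $y\le0$, so $f_\lambda(0)\le8/(\gamma N^2)$. Hence $\Phi\le9/\gamma$ initially, and the $T$ rounds add at most $T\gamma=1/\gamma$. ∎

Inverting $f_\lambda$ gives one bound per scale, and choosing the best scale gives (1).

**Lemma 2.2.** *For all $i,j\in[N]$ and $\lambda\in\mathcal G$,*

$$R_{ij}\le\lambda P_i+\sqrt{P_i}+\frac{48}{\lambda}\log\Big(1+\frac\lambda\gamma\Big)+\frac{16\log N}{\lambda+\beta}.$$

### 2.2 Forcing the learner onto fresh actions

Split time into $m$ blocks of length $s$. We use a reference action of loss $1/2$ and $M$ noisy *decoys* of mean loss $1/2+\delta$. In each block one hidden decoy has mean loss $1/2-\delta$ instead. If $\delta$ is a small multiple of $\sqrt{\log M/s}$, the learner cannot find it.

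Playing decoys then costs about $\delta$ per round against the reference. Playing a fresh action of loss close to $1/2$ in each block also costs about $\delta$ per round, since each fresh action can be swapped to its block's hidden decoy.

The difficulty is that the learner can play the reference itself. We therefore make the reference the root of a binary tree whose leaves are the fresh actions. Losses decrease along the path to the current leaf and increase away from it, so every other node has a better neighbor. The mass at depth $h$ is limited by the learner's own guarantee $S_{2^h}$. Levels with a strong guarantee need only a small gap, which keeps the total gap along a path below $\delta/2$.

**Lemma 2.3.** *Let $T\ge N^2$, let $m\ge2$ be a power of two, and let $M\ge2^{16}$ be an integer with $2m+M\le N$. With $C_0=6500$, every deterministic learner that meets budget $B$ satisfies*

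$$\sqrt{mT\log M}\le C_0\Big(\Lambda_m+\min\Big\{B,\ S_M+\sqrt{\tfrac{m\log M}{T}}\,S_N\Big\}\Big).$$

Taking $M$ of order $k$ gives the first term of $\rho_k$, and taking $M$ of order $N$ gives the second.

## Appendix A. More Details on the Algorithm

### A.1 The bound at one scale

*Proof of Lemma 2.2.* Let $y_1$ satisfy $g_\lambda(y_1)=1$. Separating variables in the equation for $g_\lambda$,

$$y_1=8\int_{N^{-2}}^1\frac{dw}{w\,\eta_\lambda(w)}\le8\int_{N^{-2}}^1\frac{dw}{(\lambda+\beta)w}+8\int_0^1\frac{dw}{\lambda w+\gamma w^{2/3}}=\frac{16\log N}{\lambda+\beta}+\frac{24}\lambda\log\Big(1+\frac\lambda\gamma\Big).$$

Let $Y$ be the final value of $Y^\lambda_{ij}$. Lemma 2.1 gives $f_\lambda(Y)\le20\lambda/\gamma^2$. For $y\ge y_1$ we have $g_\lambda(y)\ge e^{\lambda(y-y_1)/8}$. So if $Y\ge y_1$, then

$$e^{\lambda(Y-y_1)/8}\le1+\frac\lambda8f_\lambda(Y)\le1+\frac52\Big(\frac\lambda\gamma\Big)^2\le\Big(1+\frac\lambda\gamma\Big)^3.\tag{5}$$

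In all cases, therefore, $Y\le y_1+\frac{24}{\lambda}\log(1+\lambda/\gamma)$. By step 4,

$$R_{ij}=Y+\lambda P_i+\sum_tp_t(i)\,b(p_t(i)).$$

The last sum is at most $\gamma\sum_t\sqrt{p_t(i)}\le\sqrt{P_i}$, by Cauchy–Schwarz. ∎

### A.2 Choosing the scale

*Proof of Theorem 1.1.* Write $P=P_i$ and $L_0=\log(eT/P)\ge1$. We claim that for every $L\ge L_0$,

$$R_i\le98\sqrt{PL}+16\log N\cdot\min\{2\sqrt{P/L},\ 1/\beta\}.\tag{6}$$

If $L\ge P$, this follows from $R_i\le P$. Otherwise $\sqrt{L/P}\in[\gamma,1)$, so some $\lambda\in\mathcal G$ lies in $(\frac12\sqrt{L/P},\sqrt{L/P}\,]$. For this $\lambda$,

$$\log(1+\lambda/\gamma)\le\log2+\tfrac12\log L+\tfrac12\log(T/P)\le L,$$

and Lemma 2.2 gives (6).

With $L=L_0$, the right side of (6) is at most $98\sqrt{PL_0}+16T\log N/B$. With $L=L_0+\log N$, it is at most $98\sqrt{PL_0}+130\sqrt{P\log N}$. This proves (1).

The right side of (1) is concave and nondecreasing in $P_i\in[0,T]$, and $\sum_iP_i=T$. Its sum over $k$ actions is thus at most $k$ times its value at $T/k$, which equals $130\rho_k$. This bounds $\mathsf{Swap}_k$ and gives the first bound on $\mathrm{Reg}(\phi)$.

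For the second bound, suppose $\phi$ maps every action outside a set $I$ to $j$, where $|I|=u=u(\phi)$. Lemma 2.1 gives $F(Z_{ju})\le10/\gamma$, so

$$\sum_t\sum_i\alpha^{ju}_{t,i}\,r_{t,ij}=Z_{ju}+2\beta T\le\frac{8\log(10N^2)}\beta+2B\le45B.\tag{7}$$

Projected gradient ascent with step $\varepsilon$, on linear gains whose gradients have Euclidean norm at most $1$, has regret at most $\|\alpha^*-\alpha_1\|_2^2/(2\varepsilon)+\varepsilon T/2$ against any feasible $\alpha^*$ (Zinkevich, 2003). Apply this to step 5, with $\alpha^*$ the indicator of $[N]\setminus I$. We obtain

$$\sum_{i\notin I}R_{ij}\le45B+\sqrt{uT}.$$

For $u=0$ the same inequality is (7) itself. Adding $\sum_{i\in I}R_i\le130\rho_u$ completes the proof. ∎

*Proof of Corollary 1.2.* If $N>T$, play a new action in every round. Otherwise take $B=T$. The minimum in (1) is then at most $2\sqrt{P_i\log(eT/P_i)}$. Indeed, if $P_i\le\sqrt T$ then $\log N\le2\log(eT/P_i)$, and if $P_i>\sqrt T$ then $\log N\le2T^{1/4}\le2\sqrt{P_i}$. ∎

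### A.3 Sampled actions

*Proof of Theorem 1.3.* Run Algorithm 1, but play an action $I_t$ drawn from $p_t$, and in step 3 use $r_{ij}=\mathbf 1[I_t=i](\ell_i-\ell_j)$. In this proof $R_{ij}$ is the sum of these new increments, while $P_i$ is still $\sum_tp_t(i)$.

Conditionally on the past and on $\ell_t$, every increment in step 4 has the same mean as before and lies in $[-3,1]$. The increment $x$ of $Y^\lambda_{ij}$ has $\mathbb Ex^2\le2p_i+8p_i^2\le10p_i$. So (3) and (4) hold in conditional expectation, and the final potential has $\mathbb E\Phi\le10/\gamma$. Put $\Xi=\log\max\{1,\gamma\Phi/10\}$, so that $\mathbb E\,\Xi\le1$.

Inequality (7) now holds with an extra $8\Xi/\beta$, whose mean is $O(B)$. By the argument for (5), Lemma 2.2 holds with an extra $8\Xi/\lambda$.

In the proof of (6), keep the same $\lambda$ when $L<P$, and use the largest $\lambda\in\mathcal G$ when $L\ge P$. Then (1) holds with an extra $O(\log(NT)+\Xi(1+\sqrt{P_i}))$. Over any $k$ actions these terms total $O(k\log(NT)+\Xi\sqrt{kT})$. Since $k\le N\le\sqrt T$, this has mean $O(\sqrt{kT})$. ∎

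## Appendix B. More Details on the Lower Bound

### B.1 The tree instance

*Proof of Lemma 2.3.* The learner is deterministic, so $\mathsf{Ext}\le B$ and $\mathsf{Swap}_r\le S_r$ hold on every loss sequence, including one generated randomly and adaptively. Note that $S_1>0$, since one round already forces positive regret.

Write $m=2^d$. For $0\le h\le d$ set

$$s=\lfloor T/m\rfloor,\qquad\delta=\sqrt{\frac{\log M}{44s}},\qquad a_h=\Big(\frac{S_{2^h}}{\Lambda_m}\Big)^{1/3},\qquad\theta_h=\frac{2S_{2^h}}{2^ha_h}.$$

Then $s\ge N\ge M$ and $\delta\le1/4$. The $a_h$ are nondecreasing and sum to $1$.

**Actions and losses.** Identify $2m-1$ actions with a complete binary tree of depth $d$ and root $o$. Its nodes start *alive*. Another $M$ actions are decoys, and all remaining actions are *dead* from the start. Each leaf $v$ is assigned an independent, uniformly random decoy $J_v$.

The *current leaf* is the leftmost alive leaf. An alive node is *active* if it lies on the path from the root to the current leaf, and *waiting* otherwise. While the root is alive, losses are as follows.

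- The root has loss $1/2$, and dead actions have loss $1$.
- An alive node of depth $h\ge1$ has its parent's loss minus $\delta a_h/2$ if it is active, and plus $\delta a_h/2$ if it is waiting.
- Decoys have independent Bernoulli losses of mean $1/2+\delta$, except that the decoy assigned to the current leaf has mean $1/2-\delta$.

Every alive node thus has loss within $\delta/2$ of $1/2$. After each round, apply three rules in order.

1. Each alive node $v$ other than the current leaf is *expelled* if its regret so far satisfies $R_v\ge\theta_h$, where $h$ is its depth. An expelled node dies with all its descendants.
2. The leaf that was current in this round dies if it has been current for $s$ rounds.
3. Each node with no alive leaf in its subtree dies.

The root dies after some round $\tau\le ms\le T$. From then on all losses are $1$, and no regret changes.

Split the learner's mass in the first $\tau$ rounds into four parts: $U$ on the current leaf, $V$ on other alive nodes, $D$ on dead actions and $W$ on decoys. Then $U+V+D+W=\tau$. Let $W^*$ be the part of $W$ on the decoy assigned to the current leaf.

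**Step 1: the construction lasts long.** A dead node has the largest possible loss, so its regrets never decrease. If $n_h$ nodes of depth $h$ are expelled, then $n_h\theta_h\le S_{2^h}$, which means $n_h\le2^ha_h/2$. The subtrees of expelled nodes therefore contain at most $\sum_hn_h2^{d-h}\le m/2$ leaves. Every other leaf is current for $s$ rounds, so

$$\tau\ge ms/2.\tag{8}$$

**Step 2: mass away from the current leaf.** Fix a node $v$ of depth $h$. Once active, it stays active until it dies. If $v$ is internal, its life has three consecutive phases, any of which may be empty: it waits, then its left child is active, then its right child is active. Let $x_0,x_1,x_2$ be its masses in these phases. For a leaf, only $x_0$ contributes to $V$.

A child that becomes active has been waiting in all earlier rounds. So at the end of each nonempty phase we have, respectively,

$$R_{v,\mathrm{parent}}=\tfrac{\delta a_h}2x_0,\qquad R_{v,\mathrm{left}}=\tfrac{\delta a_{h+1}}2(x_1-x_0),\qquad R_{v,\mathrm{right}}=\tfrac{\delta a_{h+1}}2(x_2-x_1-x_0).$$

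By rule 1, the relevant regret was below $\theta_h$ before the last round of the phase, and that round adds mass at most $1$. Put $y_h=2\theta_h/(\delta a_h)+1$. Since $a_{h+1}\ge a_h$,

$$x_0\le y_h,\qquad x_1\le x_0+y_h,\qquad x_2\le x_0+x_1+y_h.$$

So $v$ contributes at most $7y_h$ to $V$. Using $S_{2^h}/a_h^2=a_h\Lambda_m$,

$$\delta V\le7\delta\sum_{h=0}^d2^hy_h\le28\Lambda_m+14\delta m.\tag{9}$$

**Step 3: mass on the current leaf.** Condition on all the $J_v$ and on the history before a round $t\le\tau$. This determines $p_t$ and the state of the tree. For a leaf $v$, the conditional mean of $\ell_t(v)-\ell_t(J_v)$ is at least $\delta/2$ if $v$ is current, at least $-3\delta/2$ if it is waiting, and at least $0$ if it is dead.

On every realization, $\sum_{\text{leaves }v}R_{vJ_v}\le S_m\le\Lambda_m$. Hence $\delta\,\mathbb EU\le2\Lambda_m+3\delta\,\mathbb EV$, and (9) gives

$$\delta\,\mathbb E(U+V)\le114\Lambda_m+56\delta m.\tag{10}$$

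**Step 4: the assigned decoy stays hidden.** Condition on the history up to the moment a leaf $v$ becomes current. The decoy $J_v$ is still uniform. Generate $s$ rounds of decoy losses for $v$, whether or not all are used. Let $s\bar p_j$ be the mass placed on decoy $j$ while $v$ is current. The learner and the removal rules are deterministic, so $\bar p$ is a function of these losses alone, and $\sum_j\bar p_j\le1$.

Let $\mathbb E_0$ denote expectation when all these losses have mean $1/2+\delta$. Let $L_j$ be the likelihood ratio of their law given $J_v=j$ to this law. Then

$$\mathbb E_0L_j^2=\Big(1+\frac{4\delta^2}{1/4-\delta^2}\Big)^s\le e^{22\delta^2s}=\sqrt M.$$

By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\,\bar p_{J_v}=\frac1M\,\mathbb E_0\sum_j\bar p_jL_j\le\frac1M\Big(\sum_j\mathbb E_0L_j^2\Big)^{1/2}\le M^{-1/4}\le\frac1{16}.$$

Summing over the leaves gives $\mathbb EW^*\le ms/16$.

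**Step 5: mass on decoys and dead actions.** Comparing with the root,

$$\mathbb E\sum_{i\text{ decoy}}R_{io}=\delta\,\mathbb EW-2\delta\,\mathbb EW^*,\qquad\sum_{i\text{ not decoy}}R_{io}\ge\frac D2-\frac\delta2(U+V).$$

We use these relations in two ways. Adding them bounds the right sides together by $B$. Alternatively, the first is at most $S_M$ and the second is at most $S_N$, and we add the first to $2\delta$ times the second. Since $2\delta\le1$, with $Q=\min\{B,\ S_M+2\delta S_N\}$ we obtain

$$\delta\,\mathbb E(W+D)\le Q+2\delta\,\mathbb EW^*+\frac\delta2\,\mathbb E(U+V).\tag{11}$$

**Conclusion.** Combining (8), (10), (11) and Step 4,

$$\frac{\delta ms}2\le171\Lambda_m+84\delta m+Q+\frac{\delta ms}8.$$

Since $s\ge2^{16}$, we have $84\delta m\le\delta ms/8$. Therefore $\delta ms\le684\Lambda_m+4Q$. Finally, $s\ge T/(2m)$ gives $\delta ms\ge\sqrt{mT\log M/88}$ and $2\delta\le\sqrt{m\log M/T}$. The lemma follows because $684\sqrt{88}<6500$. ∎

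### B.2 From the tree instance to all scales

*Proof of Theorem 1.4.* On a fixed loss sequence, $\mathsf{Ext}$ and $\mathsf{Swap}_r$ are convex in $(p_1,\dots,p_T)$. Replace each $p_t$ by its mean over the learner's randomness. This gives a deterministic learner that meets budget $B$ and has no larger $S_r$, so we may assume the learner is deterministic.

Since $\mathsf{Swap}_r$ is a sum of the $r$ largest of $N$ nonnegative numbers, $S_r$ is nondecreasing and $S_r/r$ is nonincreasing. Comparing with the largest power of two not exceeding $k$ and summing a geometric series gives

$$S_k\le2\Lambda_k,\qquad\Lambda_m\le512\,\frac mk\,\Lambda_k\quad(k\le m\le N).\tag{12}$$

**The base case $S_1\ge\sqrt T/32$.** Let $\varepsilon_t$ be independent random signs. Give actions $1$ and $2$ the losses $(1+\varepsilon_t)/4$ and $(1-\varepsilon_t)/4$, and give all others loss $1$. Let $d_t$ be the mass on the others in round $t$. Then $\sum_td_t\le2\sum_{i\ge3}R_{i1}\le2NS_1$.

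Each of $R_{12}$ and $R_{21}$ has mean zero and is at most $S_1$, so each has absolute mean at most $2S_1$. Also $2(R_{12}-R_{21})=\sum_t(1-d_t)\varepsilon_t$. By Khintchine's inequality and the orthogonality of martingale increments,

$$8S_1\ge\mathbb E\Big|\sum_t\varepsilon_t\Big|-\Big(\mathbb E\sum_td_t^2\Big)^{1/2}\ge\sqrt{T/3}-\sqrt{2NS_1}.$$

As $N\le\sqrt T$, this is impossible if $S_1<\sqrt T/32$.

**The first term of $\rho_k$.** We show that

$$\Lambda_k=\Omega\big(\sqrt{kT\log(ek)}\big).\tag{13}$$

For $k<2^{17}$ this follows from the base case. Otherwise let $M=\lfloor k/2\rfloor$, and let $m$ be the largest power of two not exceeding $k/4$. Then $S_M\le S_k$, and $T\ge N^2$ gives

$$\sqrt{\frac{m\log M}T}\,S_N\le\sqrt{\frac{k\log k}{T}}\cdot\frac Nk\,S_k\le S_k.$$

Lemma 2.3 and (12) yield $\sqrt{mT\log M}\le5C_0\Lambda_k$, which proves (13).

**The second term of $\rho_k$.** Put $n=\max\{k,\ B^2/(T\log N)\}$. The second term equals $k\sqrt{T\log N/n}$, and $B\le\sqrt{nT\log N}$. Let $m$ be the least power of two with $m\ge8C_0^2n$.

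Suppose that $N\ge\max\{2^{17},4m\}$, and take $M=\lfloor N/2\rfloor\ge\sqrt N$. Lemma 2.3 gives

$$2C_0\sqrt{nT\log N}\le\sqrt{mT\log M}\le C_0(\Lambda_m+B).$$

Hence $\Lambda_m\ge\sqrt{nT\log N}$. Since $k\le m=O(n)$, (12) gives $\Lambda_k=\Omega(k\sqrt{T\log N/n})$.

Otherwise $N=O(n)$. Then (12), together with (13) at scale $N$, gives

$$\Lambda_k=\Omega\Big(\frac kN\sqrt{NT\log N}\Big)=\Omega\big(k\sqrt{T\log N/n}\big).$$

Combining this with (13) proves the theorem. ∎

### B.3 Consequences

*Proof of Corollary 1.5.*

(a) We have $\Lambda_1=S_1$ and $\rho_1=\sqrt T+T\log N/B$, so Theorem 1.4 gives the lower bound. Theorem 1.1 with budget parameter $B/45$ gives the upper bound.

(b) For $r\le k$ we have $\rho_r\le\sqrt{r/k}\,\rho_k$. Fix an integer $H\ge1$. At most $H$ powers of two lie in $(k2^{-H},k]$, and we bound their terms in $\Lambda_k^{1/3}$ by $S_k^{1/3}$. The other terms are bounded by a geometric series, so

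$$\Lambda_k^{1/3}\le H\,S_k^{1/3}+10\cdot2^{-H/6}(A\rho_k)^{1/3}.$$

By Theorem 1.4, the left side is at least $c\rho_k^{1/3}$ for a universal $c>0$. Some $H=O(\log(2A))$ makes the last term at most half of this, and (b) follows.

(c) Constant functions have $c_\phi=1$, so the learner meets budget $B=A\sqrt{T\log N}$. For this budget, $\rho_r\ge\sqrt{rT\log N}/A$. Since $c_\phi\le k(\phi)$, we have $S_r\le A\sqrt{rT\log N}\le A^2\rho_r$. Now apply (b) with $A^2$ in place of $A$.

(d) For $r\le k$, Cauchy–Schwarz gives $S_r\le K(\sqrt{rT}+r\sqrt{T/k})\le2K\sqrt{rT}$. Thus $\Lambda_k=O(K\sqrt{kT})$, and Theorem 1.4 gives the lower bound on $K$. For the last assertion, the right side of (1) is nondecreasing in $P_i$. Its ratio to $\sqrt{P_i}$ is nonincreasing, and equals $130\rho_k/\sqrt{kT}$ at $P_i=T/k$. ∎
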